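# Local exact convergence and decentralization of model-based reinforcement learning in analytic differential graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the conclusions of the convergence theorem of Kamalapurkar, Klotz, Walters, and Dixon for formation tracking games with uncertain heterogeneous nonlinear agents. The data are assumed to be analytic, the costs nondegenerate, neighboring agents matched near the formation, and the linearizations stabilizable. On a tube around the formation, and for any digraph with a spanning tree, a feedback-Nash equilibrium is shown to exist. An actor-critic-identifier scheme is developed whose weights converge for all positive gains, without a rank condition on the critic, provided the identification error and the spacing of the extrapolation points are small. If identification is exact, small tracking errors vanish exponentially once the learning transient is small, and a staged version of the scheme that uses all extended neighbors converges to the exact equilibrium policies. Limiting communication to $\kappa$ hops causes an error that is exponentially small in $\kappa$, with a base arbitrarily close to the best possible one.

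## I. Introduction

Reinforcement learning (RL) lets a network of agents improve its feedback laws while it operates. When each agent is penalized only for its own error and effort, the problem is a differential graphical game [2], and the natural target of learning is a feedback-Nash equilibrium.

For heterogeneous nonlinear agents with unknown drift, Kamalapurkar, Klotz, Walters, and Dixon [1] formulate such a game using relative control errors. Their Theorem 2 gives ultimately bounded tracking errors and convergence of the policies to a neighborhood of an equilibrium, for initial errors in a ball. It presupposes a continuously differentiable equilibrium, invertibility of a network input matrix, a rank condition along the entire learning process, and three gain inequalities. Its ultimate bound remains positive even if all approximation errors are zero. Furthermore, each agent needs data from all of its extended neighbors, and decentralization is posed in [1] as an open problem.

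For linear agents, distributed policies have since been obtained by passing to minmax strategies [3] or by modifying the cost [4]. Local convergence of policy iteration in linear-quadratic games is studied in [5]. Exponentially accurate $\kappa$-hop approximations are known for linear-quadratic regulation [6]. Decay of the influence of distant players is also known for classes of stochastic games with linear-quadratic structure [7], or with open-loop or own-state strategies [8], [9]. For unknown nonlinear agents, the recent result in [10] achieves fixed-time convergence to a residual set, for a cost that is constructed from a prescribed value function. These results do not provide the feedback equilibrium of the game in [1].

The main obstacle is that the coupled Hamilton-Jacobi (HJ) equations of a deterministic game are in general ill posed [11]. The observation behind this paper is that relative control errors decouple the game to first order, even on graphs with cycles. The HJ equations are then triangular in the polynomial degree of the value functions.

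The primary contribution is Theorem 2, together with its corollaries. It improves on [1, Theorem 2] in the following ways.

1. Existence of the equilibrium and invertibility of the input matrix are proved near the formation.
2. The weights converge for all positive gains, with no rank condition on the critic and no initial stabilizing policy.
3. The ultimate tracking error is proportional to the identification error alone. If that error is zero, the exact equilibrium policies can be learned.
4. Communication over $\kappa$ hops gives a policy error $O(\rho^\kappa)$ for any $\rho>1-1/h$, where $h$ bounds the mean hitting time of the leader. For fixed $h$, the constants are independent of the number of agents, and no base below $1-1/h$ is possible.

The hypotheses are not a subset of those in [1]. The data are analytic, the state costs have positive definite Hessians, the linearizations are stabilizable, and the matching condition of [1] is imposed near the desired trajectory rather than only on it. The last two conditions are automatic when the control-effectiveness matrices are invertible. The results hold on a tube around the formation. Corollary 2 gives a class of systems for which the tube is arbitrarily large, and Corollary 3 gives an approximate equilibrium for finitely differentiable data.

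Several tools are borrowed. Series solutions of HJ equations go back to [12], [13], and analytic strategies are used to obtain uniqueness in games in [14]. The identifier uses concurrent learning [15], and the critic is a form of continuous-time value iteration (cf. [16]). Deriving spatial decay from analyticity in an auxiliary parameter is an idea from statistical physics (cf. [17], [18]).

## II. Notation

The Euclidean norm is denoted by $|\cdot|$. For block vectors, $\|v\|\triangleq\max_i|v_i|$, and matrices carry induced norms. Transposes are taken without conjugation. The derivative with respect to the error vector $e$ is denoted by $\nabla$.

For a formal power series $Y$ in $e$, $Y_{[k]}$ denotes the homogeneous part of degree $k$, and $\|Y_{[k]}\|$ denotes its supremum on the complex unit ball. If $Y$ is holomorphic and bounded by $M$ on $\|e\|<r$, then $\|Y_{[k]}\|\le Mr^{-k}$. Cauchy's formula on a circle of radius $1/k$ gives, for any norm and in any dimension,
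$$\|\nabla Y_{[k]}\|\le 3k\|Y_{[k]}\|.\tag{1}$$

The symbols $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the numbers $b$, $h$, and $\rho$ introduced below, and in Lemmas 2 and 3 also on $\beta$.

## III. Graph Theory Preliminaries

The followers are indexed by $\mathcal N=\{1,\dots,N\}$ and the leader by $0$. The weight $a_{ij}\ge0$ is positive when $i$ receives information from $j$. As in [1], $a_{ii}=0$, $\sum_{j=0}^Na_{ij}=1$, and the graph has a spanning tree rooted at the leader. The set $\mathcal S_i^\kappa$ consists of $i$ and the followers that have a path of at most $\kappa$ edges to $i$. The extended neighborhood is $\mathcal S_i\triangleq\bigcup_\kappa\mathcal S_i^\kappa$.

Let $\mathcal A\triangleq[a_{ij}]_{i,j\in\mathcal N}$ and $H\triangleq I-\mathcal A$, both acting blockwise, and fix $h\ge\|H^{-1}\|$. The $i$th entry of $v=H^{-1}\mathbf 1$ is the mean time that the random walk with transition probabilities $a_{ij}$ takes to reach the leader from $i$. In particular, every agent is within $h$ hops of the leader. Since $\mathbf 1\le v\le h\mathbf 1$ and $\mathcal Av=v-\mathbf 1\le(1-1/h)v$,
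$$\|\mathcal A^m\|\le h(1-1/h)^m.\tag{2}$$

Fix $\rho\in(1-1/h,1)$. Two modifications of the network are used.

- The *truncation* to $\mathcal S\subset\mathcal N$ deletes the other followers and transfers their weights to the leader. It satisfies $\|H^{-1}\|\le h$.
- For complex $s$ with $|s|<1/\rho$, the *$s$-network* has follower weights $sa_{ij}$ and leader weights $1-s\sum_{j\ge1}a_{ij}$. By (2), it satisfies $\|H\|+\|H^{-1}\|\le C$.

## IV. Problem Formulation

The agents and the leader obey
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad \dot x_0=f_0(x_0),$$
where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^{m_i}$. The functions $f_0$ and $g_i$ are known, and the follower drifts are unknown. Given constant offsets $d_i$, let $z_i\triangleq x_i-x_0-d_i$ and $z_0\triangleq0$. The neighborhood tracking errors of [1] are the blocks of $e\triangleq Hz$.

Writing $\xi$ for the leader state, define
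$$\bar f_i(y)\triangleq f_i(\xi+d_i+y)-f_0(\xi),\qquad \bar g_i(y)\triangleq g_i(\xi+d_i+y),$$
and $\Psi_i(y,u)\triangleq\bar f_i(y)+\bar g_i(y)u$, so that $\dot z_i=\Psi_i(z_i,u_i)$.

### A. Optimal formation tracking problem

With $g^+\triangleq(g^Tg)^{-1}g^T$, the relative controls, control errors, and costs of [1] are
$$u_{ij}\triangleq\bar g_i^+(z_j)\big(\dot z_j-\bar f_i(z_j)\big),\qquad \mu_i\triangleq u_i-\sum_{j=0}^Na_{ij}u_{ij},\tag{3}$$
$$J_i\triangleq\int_0^\infty\big(Q_i(e_i)+\mu_i^TR_i\mu_i\big)\,dt.$$
Agent $i$ selects $\mu_i$. The following assumptions hold with a common constant $b\ge1$.

**Assumption 1.** The function $f_0$ is locally Lipschitz, with flow $\varphi_t$. The leader starts in a known compact forward-invariant set $\Omega$, on which $f_0$ is $b$-Lipschitz and bounded by $b$.

**Assumption 2.** The functions $f_i$, $g_i$, and $g_i^+$ extend holomorphically to the complex $1/b$-neighborhood $\chi_i$ of $\Omega+d_i$. The function $Q_i\ge0$ extends holomorphically to $|e_i|<1/b$. All the extensions are bounded by $b$. Furthermore, $Q_i=e_i^T\bar Q_ie_i+O(|e_i|^3)$, $\bar Q_i\succeq I/b$, and $I/b\preceq R_i\preceq bI$.

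**Assumption 3.** For all $\xi\in\Omega$ and $i\in\mathcal N$, $\Psi_i(0,u_{i0})=0$. If $j\in\mathcal N$ and $a_{ij}>0$, then $\Psi_i(z_j,u_{ij})=\dot z_j$ for all $u_j$ and all sufficiently small $z_j$.

Let $A_i(\xi)\triangleq\partial_y\Psi_i(0,u_{i0})$ and $B_i(\xi)\triangleq\bar g_i(0)$, and let $A$ and $B$ be the corresponding block diagonal matrices.

**Assumption 4.** For all $i$, $\xi\in\Omega$, and $y(0)$, the system $\dot y=A_i(\varphi_t\xi)y+B_i(\varphi_t\xi)w$ admits a control with $\int_0^\infty(|y|^2+|w|^2)\,dt\le b|y(0)|^2$.

If $m_i=n$, then Assumption 3 is an identity, and $w=-B_i^{-1}(A_i+I)y$ verifies Assumption 4 after enlarging $b$. Assumption 3 also covers the kinematic wheels with equal headings discussed in [1], provided the leader moves as a wheel.

**Lemma 1.** For the network, its truncations, and their $s$-networks, (3) is uniquely solvable for $u$ when $\|e\|<c$, and
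$$u=u^0(e,\xi)+\Lambda(e,\xi)\mu,\qquad \dot e=F(e,\xi)+G(e,\xi)\mu.\tag{4}$$
The four coefficients are holomorphic in $(e,s)$, bounded by $C$, and $C$-Lipschitz in $\xi$. Moreover,
$$u^0_i(0,\xi)=u_{i0},\qquad F=Ae+O(\|e\|^2),\qquad G(0,\xi)=B.\tag{5}$$

*Proof.* Substituting $\dot z_j=\Psi_j(z_j,u_j)$ in (3) gives $\mu=L(z)u-q(z)$, where $q$ is bounded and
$$L(z)=I-\big[a_{ij}\bar g_i^+(z_j)\bar g_j(z_j)\big]_{i,j\in\mathcal N}.$$
Assumption 3 implies $B_iB_i^+B_j=B_j$ on each edge, and hence $BL(0)=HB$. The square matrix $L(0)$ therefore has the bounded inverse $B^+H^{-1}B$. Since $\|L(z)-L(0)\|\le C\|z\|$, a Neumann series gives (4), with $\Lambda=L^{-1}$, along with the bounds. By Cauchy's estimate, the data are Lipschitz in $\xi$ for $|y|\le1/(2b)$, so the coefficients are as well.

At $z=0$, the inputs $u_i=u_{i0}$ give $\dot z=0$, $u_{ij}=u_{i0}$, and $\mu=0$. By Assumption 3, which extends to complex $z_j$ by analytic continuation,
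$$\dot e_i=\Psi_i(z_i,u_i)-\sum_{j=0}^Na_{ij}\Psi_i(z_j,u_{ij}).$$
The linearization of $\Psi_i$ at $(0,u_{i0})$ is $A_iy+B_i(u-u_{i0})$. Since the weights sum to one, the linearization of $\dot e_i$ is $A_ie_i+B_i\mu_i$. ∎

Let $G^j$ denote the $j$th block column of $G$. For a tuple $V=(V_i)$, define
$$\mu_j[V]\triangleq-\tfrac12R_j^{-1}(\nabla V_j\,G^j)^T,$$
$$\mathcal H_i(V)\triangleq Q_i+\mu_i[V]^TR_i\mu_i[V]+\nabla V_i\,(F+G\mu[V]).$$
A function $V(e,\xi)$ solves the HJ equations if, for each $\xi\in\Omega$, the function $(\tau,e)\mapsto V(e,\varphi_\tau\xi)$ is continuously differentiable and satisfies
$$\partial_\tau V_i+\mathcal H_i(V)=0,\qquad i\in\mathcal N,\tag{6}$$
with $F$ and $G$ evaluated at $\varphi_\tau\xi$. These are the HJ equations of [1], with $x_0$ replacing $x_i$ as the additional coordinate. Differentiability in $\xi$ is required only along the leader flow.

### B. Elements of the value function

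The critic will solve (6) with inexact data, so the estimates are developed for general coefficients. A *model* on $[0,T]$, where $T\le\infty$, is a pair of formal series $F(\tau,e)$ and $G(\tau,e)$ that are piecewise continuous in $\tau$ and satisfy $F_{[0]}=0$, $F_{[1]}=Ae$, and $G_{[0]}=B$ for real block diagonal $A(\tau)$ and $B(\tau)$. The higher-order terms may be complex. Formal solutions of (6) are sought in the form
$$V_i=e_i^TP_ie_i+U_i,\qquad U_i=O(\|e\|^3),\tag{7}$$
with $P_i$ real and symmetric.

Let $D_i\triangleq B_iR_i^{-1}B_i^T$, $A^c\triangleq\operatorname{diag}(A_i-D_iP_i)$, and $\pi_i\triangleq\nabla(e_i^TP_ie_i)$. Then $\mu_i[V]=\ell_i+\nu_i$ and $F+G\mu[V]=A^ce+B\nu+\omega$, where
$$\ell_i\triangleq-R_i^{-1}B_i^TP_ie_i,\qquad \nu_i\triangleq-\tfrac12R_i^{-1}\big(\pi_i(G-B)^i+\nabla U_i\,G^i\big)^T,$$
$$\omega\triangleq F-Ae+(G-B)(\ell+\nu).$$
Because $B$ is block diagonal, $\pi_iB\nu=-2\ell_i^TR_i\nu_i$. This cancellation yields
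$$\mathcal H_i=e_i^T\big(A_i^TP_i+P_iA_i+\bar Q_i-P_iD_iP_i\big)e_i+\nabla U_i\,A^ce+E_i,\tag{8}$$
$$E_i\triangleq Q_i-e_i^T\bar Q_ie_i+\nu_i^TR_i\nu_i+\pi_i\omega+\nabla U_i\,(B\nu+\omega).$$
The series $\nu$, $\omega$, and $\nabla U$ start at degree two. Hence $E$ starts at degree three, and $E_{[k]}$ involves $U_{[l]}$ only for $l<k$.

Thus (6) consists of independent Riccati equations for the $P_i$, followed by one linear equation in each degree. With $\Phi$ denoting the transition matrix of $A^c$,
$$U_{[k]}(\tau,e)=U_{[k]}\big(T,\Phi(T,\tau)e\big)+\int_\tau^TE_{[k]}\big(\tau',\Phi(\tau',\tau)e\big)\,d\tau'.\tag{9}$$
For finite $T$, every terminal value with $P_i(T)\succ0$ therefore determines a formal solution on $[0,T]$, with $P_i\succ0$ throughout.

The following terminology is used.

- A model is *$\beta$-admissible* if $\|F_{[k]}\|+\|G_{[k]}\|\le\beta^{k+1}$ for all $k$ and $\tau$, and if, from every initial time $\tau$ and every state, each system $\dot y=A_iy+B_iw$ admits a control with $\int_\tau^T(|y|^2+|w|^2)\le\beta|y(\tau)|^2$.
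- A tuple of the form (7) is *$\beta$-regular* if $P_i\succeq I/\beta$ and $\|V_{[k]}\|\le\beta^k$ for all $i$ and $k$.

**Lemma 2.** Let $T<\infty$. If the model is $\beta$-admissible and $V(T)$ is $\beta$-regular, then $V(\tau)$ is $C$-regular for all $\tau\in[0,T]$.

*Proof.* The number $y(\tau)^TP_i(\tau)y(\tau)$ is the minimum of
$$y(T)^TP_i(T)y(T)+\int_\tau^T(y^T\bar Q_iy+w^TR_iw).$$
Every trajectory satisfies $\big||y(T)|^2-|y(\tau)|^2\big|\le C\int_\tau^T(|y|^2+|w|^2)$. Together with admissibility, this gives $I/C\preceq P_i\preceq CI$.

The Riccati equation can be written as $\dot P_i+A_i^{cT}P_i+P_iA_i^c=-\bar Q_i-P_iD_iP_i$. Hence the norms $\|e\|_\tau\triangleq\max_i|P_i(\tau)^{1/2}e_i|$ are uniformly equivalent to $\|e\|$ and satisfy
$$\|\Phi(\tau',\tau)e\|_{\tau'}\le \mathrm e^{-\lambda(\tau'-\tau)}\|e\|_\tau,\qquad\tau'\ge\tau,\tag{10}$$
where $\lambda>0$ depends only on $b$ and the upper bound on the $P_i$.

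For small $r>0$ and for $\gamma\ge0$, define
$$\langle Y\rangle_\gamma\triangleq\sum_kr^k\sup_{\tau\le T}\ \sup_{\|e\|_\tau\le1}\mathrm e^{-\gamma\tau}\|Y_{[k]}(\tau,e)\|.$$
Then $\langle YZ\rangle_\gamma\le\langle Y\rangle_\gamma\langle Z\rangle_0$. Let $w_K\triangleq r^{-1}\langle\sum_{k=3}^KkU_{[k]}\rangle_0$, so that $w_2=0$. When $U$ is cut off after degree $K$, (1) and the definitions give
$$\langle\nabla U\rangle_0\le Cw_K,\qquad\langle\nu\rangle_0\le C(r^2+w_K),\qquad\langle\omega\rangle_0\le C(r^2+rw_K),$$
$$\langle E\rangle_0\le C(r^3+r^2w_K+w_K^2).$$
By (10) and homogeneity, the integral in (9) contributes a factor $1/(k\lambda)$, which offsets the weight $k$ in $w_{K+1}$. The terminal terms contribute at most $Cr^2$. Therefore
$$w_{K+1}\le C_1\big(r^2+rw_K+w_K^2/r\big),$$
where $C_1$ is independent of $K$ and of small $r$. Choose $r$ so that $(2C_1+4C_1^2)r\le1$. Induction gives $w_K\le2C_1r^2$ for all $K$, and hence $\|U_{[k]}\|\le C^k$. ∎

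**Lemma 3.** Let $V$ and $V'$ be $\beta$-regular solutions for two $\beta$-admissible models on $[0,T]$, and write $\tilde Y\triangleq Y'-Y$. There is a $\lambda>0$, depending only on $b$ and $\beta$, such that the bounds
$$\|\tilde F_{[k]}(\tau)\|+\|\tilde G_{[k]}(\tau)\|\le\delta \mathrm e^{\lambda\tau}\beta^{k+1},\qquad\|\tilde V_{[k]}(T)\|\le\delta \mathrm e^{\lambda T}\beta^k,$$
for all $k$ and $\tau$, imply $\|\tilde V_{[k]}(\tau)\|\le\delta \mathrm e^{\lambda\tau}C^k$. If $T=\infty$, the terminal hypothesis is omitted.

*Proof.* Let $T<\infty$, and take $\lambda$ so that (10) holds for each solution in its own norms. Subtracting the Riccati equations gives
$$-\dot{\tilde P}_i=(A_i^{c\prime})^T\tilde P_i+\tilde P_iA_i^c+P_i'\tilde A_i+\tilde A_i^TP_i-P_i'\tilde D_iP_i.$$
Both closed-loop matrices generate flows that decay at rate $\lambda$. Variation of constants therefore yields $|\tilde P_i(\tau)|\le C\delta \mathrm e^{\lambda\tau}$.

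The higher-order terms satisfy
$$-\partial_\tau\tilde U=\nabla\tilde U\,A^ce+\nabla U'\,\tilde A^ce+\tilde E.$$
Use the norms associated with $V$, cut both solutions off after degree $K$, and set $w\triangleq r^{-1}\langle\sum_{k=3}^Kk\tilde U_{[k]}\rangle_\lambda<\infty$. By regularity, for small $r$ the norms $\langle\cdot\rangle_0$ of $\nabla U$, $\nu$, $\omega$, and their primed versions are at most $Cr^2$. Subtracting products one factor at a time gives
$$\langle\tilde\nu\rangle_\lambda\le C(\delta r^2+w),\qquad\langle\tilde\omega\rangle_\lambda\le C(\delta r^2+rw),$$
$$\langle\nabla U'\tilde A^ce+\tilde E\rangle_\lambda\le C(\delta r^3+r^2w).$$
Integration as in (9) now contributes the factor $1/((k-1)\lambda)\le2/(k\lambda)$. Thus $w\le C(\delta r^2+rw)$. For small $r$, it follows that $w\le C\delta r^2$ uniformly in $K$, which proves the claim.

If $T=\infty$ and $\delta>0$, apply the finite case on any $[0,T']$ with $\delta \mathrm e^{\lambda T'}\ge2$. The case $\delta=0$ follows by letting $\delta\to0$. ∎

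Consequently, *every admissible model on $[0,\infty)$ has exactly one regular solution*. Indeed, the solutions on $[0,T]$ with terminal value $V_i=e_i^Te_i$ are uniformly regular by Lemma 2. Lemma 3, with $\delta=2\mathrm e^{-\lambda T}$, shows that they converge as $T\to\infty$. It also gives uniqueness.

**Theorem 1.** Provided Assumptions 1–4 hold, there are constants $r_0,r,C>0$, depending only on $b$, $h$, and $\rho$, such that the following statements hold.

(a) The HJ equations have a solution $V^*$ on $\{\|e\|<r_0\}\times\Omega$. For $\|e(0)\|\le r$, the policies $\mu^*\triangleq\mu[V^*]$ drive $e$ to zero exponentially and yield the costs $V_i^*$. No agent can lower its cost by a unilateral deviation, regardless of how the policies are extended outside the tube.

(b) Near $e=0$, $V^*$ is the only solution that is nonnegative, vanishes at $e=0$, and is holomorphic in $e$ and uniformly bounded on a ball independent of $\xi$.

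(c) Let $u^*(z,\xi)\triangleq u^0+\Lambda\mu^*$, and let $u_i^{*\kappa}$ be the corresponding input of agent $i$ in the truncation to $\mathcal S_i^\kappa$. Then
$$|u_i^*-u_i^{*\kappa}|\le C\rho^\kappa\|z\|,\qquad\|z\|\le r.\tag{11}$$
The difference is zero if $\mathcal S_i^\kappa=\mathcal S_i$.

*Proof.* (a) By Lemma 1 and Assumption 4, the model along $\varphi_\tau\xi$ is $C$-admissible. Let $V^*(\cdot,\xi)$ be its regular solution at $\tau=0$. By uniqueness, that solution equals $V^*(\cdot,\varphi_\tau\xi)$ at time $\tau$. By regularity and (6), the series and its $\tau$-derivative converge uniformly on a fixed ball. Hence $V^*$ is a classical solution.

Write $\|e\|_t$ for the norm in (10) along the leader trajectory. Suppose $\dot e=F+G\mu^*+d$ for some disturbance $d$. Since $F+G\mu^*=A^ce+O(\|e\|^2)$, for small $r_0$ and almost every $t$ at which $\|e\|<r_0$,
$$\tfrac{d}{dt}\|e\|_t\le-\tfrac\lambda2\|e\|_t+C\|d\|.\tag{12}$$
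Taking $d=0$ gives exponential decay. If only agent $i$ deviates, then (6) gives, inside the tube,
$$\dot V_i^*+Q_i+\mu_i^TR_i\mu_i=(\mu_i-\mu_i^*)^TR_i(\mu_i-\mu_i^*).\tag{13}$$
In particular, $J_i=V_i^*$ when there is no deviation.

Now consider a deviation with $J_i\le V_i^*(e(0),x_0(0))\le C\|e(0)\|^2$. Since $|\mu_i^*|\le C(|e_i|+\|e\|^2)$, reducing $r_0$ turns (12) into
$$\tfrac{d}{dt}\|e\|_t\le-\tfrac\lambda4\|e\|_t+C(|e_i|+|\mu_i|).$$
Up to the exit time from the tube, the cost bounds the $L^2$ norm of the last term by $C\|e(0)\|$. Thus $\|e(t)\|\le C\|e(0)\|$. For small $r$ there is no exit, and $e(t)\to0$. Integrating (13) then gives $J_i\ge V_i^*$.

(b) Another such solution $V$ has no terms of degree less than two. Fix $\xi$, take $P_i$, $A^c$, and $\Phi$ from $V^*$, and write $V_{i,[2]}=e_i^TP_ie_i+e^TX^ie$, with $X^i(\tau)$ symmetric and bounded. Let $D^j\triangleq B^jR_j^{-1}B^{jT}$, where $B^j$ is the $j$th block column of $B$. The algebraic identity (8) remains valid when $U$ has quadratic terms. In degree two it gives
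$$-\dot X^i=\bar A^TX^i+X^i\bar A+X^iD^iX^i,\qquad\bar A\triangleq A^c-\textstyle\sum_jD^jX^j.$$
Along $\dot e=\bar Ae$, the nonnegative function $\sum_iV_{i,[2]}$ decreases at a rate of at least $\|e\|^2/b$, so $\liminf\|e\|=0$. Since $e^TX^ie$ is nonincreasing, $X^i\succeq0$.

With $\Phi=\Phi(\tau,0)$, set $Z^i\triangleq\Phi^TX^i\Phi$, $\Sigma^j\triangleq\Phi^{-1}D^j\Phi^{-T}$, and $Z\triangleq\sum_iZ^i$. Then
$$\dot Z^i=\textstyle\sum_j(Z^j\Sigma^jZ^i+Z^i\Sigma^jZ^j)-Z^i\Sigma^iZ^i.$$
For fixed $v$, the vectors $(Z^iv)_i$ satisfy a homogeneous linear equation. Hence $\ker Z=\bigcap_i\ker Z^i$ is constant in time. On its orthogonal complement, with $Z^\dagger$ denoting the pseudoinverse,
$$\tfrac d{d\tau}\log\det Z=\textstyle\sum_j\operatorname{tr}\big[\Sigma^j(2Z^j-Z^jZ^\dagger Z^j)\big]\ge0,$$
because $0\preceq Z^j\preceq Z$ implies $Z^jZ^\dagger Z^j\preceq Z^j$. However, $Z\to0$ by (10). The complement is therefore trivial, and all the $X^i$ vanish. Thus $V$ is regular, and $V=V^*$.

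(c) Construct the regular solutions for the $s$-networks. The matrices $P_j$ and the blocks of $\Phi$ depend neither on $s$ nor on the truncation. By (9) and uniform convergence, $u_i^*$ and $u_i^{*\kappa}$ are holomorphic and bounded by $C$ for $|s|<1/\rho$ and $\|z\|<c$.

Call a quantity *$j$-local* if, for every $m$, its coefficient of $s^m$ involves only variables of agents in $\mathcal S_j^m$ and is the same in all truncations that contain $\mathcal S_j^m$. Sums, products, and derivatives of $j$-local quantities are $j$-local. Since $\mathcal S_l^{m_2}\subset\mathcal S_j^{m_1+m_2}$ for $l\in\mathcal S_j^{m_1}$, three further rules hold. If $Y$ is $j$-local and each $X_l$ is $l$-local, then the following are $j$-local:

- the product $sa_{jl}X_l$;
- the sum $\sum_l\nabla_{e_l}Y\,X_l$;
- the result of substituting $X_l$ for a variable of agent $l$ in $Y$.

Iterating the identities
$$z_j=e_j+s\sum_{l\ge1}a_{jl}z_l,\qquad u_j=\mu_j+u_{j0}+s\sum_{l\ge1}a_{jl}(u_{jl}-u_{j0})$$
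shows that $z_j$ and $u_j$ are $j$-local functions of $(e,\mu)$. Hence the $j$th block rows of $F$ and $G$ are $j$-local. Induction on the degree in (8) and (9), followed by the limit $T\to\infty$, shows that $V_j^*$ and $\mu_j^*$ are $j$-local. Substituting $\mu=\mu^*$ and $e=Hz$ shows that $u_i^*$ is $i$-local.

Therefore $u_i^*-u_i^{*\kappa}$ is divisible by $s^{\kappa+1}$. By (5), it also vanishes at $z=0$. The Schwarz lemma, applied first in $z$ and then in $s$, gives (11) at $s=1$. If $\mathcal S_i^\kappa=\mathcal S_i$, every coefficient in $s$ vanishes. ∎

The models along $\varphi_\tau\xi$ and $\varphi_\tau\xi'$ differ in degree $k$ by at most $C^{k+1}\min\{1,\mathrm e^{b\tau}|\xi-\xi'|\}$. Take $\alpha=\min\{1,\lambda/b\}$. Since $\min\{1,x\}\le x^\alpha$, Lemma 3 gives
$$\|V^*_{[k]}(\cdot,\xi)-V^*_{[k]}(\cdot,\xi')\|\le C^k|\xi-\xi'|^\alpha.\tag{14}$$

## V. System Identification

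Write $f_i=\theta_i^T\sigma_i+\epsilon_i$. The known real basis $\sigma_i$ is assumed to extend holomorphically to $\chi_i$, where $|\sigma_i|\le b$ and $|\epsilon_i|\le\bar\epsilon$. The recorded-data hypothesis of [1] is retained.

**Assumption 5.** Each agent has recorded samples $(x_i^k,u_i^k,\dot{\bar x}_i^k)_{k=1}^{M_i}$. With $\sigma_i^k\triangleq\sigma_i(x_i^k)$ and $y_i^k\triangleq\dot{\bar x}_i^k-g_i(x_i^k)u_i^k$, they satisfy
$$\frac1{M_i}\sum_k\sigma_i^k\sigma_i^{kT}\succeq\underline\sigma I\succ0,\qquad|y_i^k-\theta_i^T\sigma_i^k|\le\bar d.$$

The estimates are updated by
$$\dot{\hat\theta}_i=\frac{k_\theta}{M_i}\sum_k\sigma_i^k\big(y_i^k-\hat\theta_i^T\sigma_i^k\big)^T.\tag{15}$$
This linear equation contracts the Frobenius distance to the least-squares estimate $\theta_i^\infty$ at the rate $k_\theta\underline\sigma$. The normal equations give $\|\theta_i^\infty-\theta_i\|_F\le b\bar d/\underline\sigma$. Hence
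$$\sup_{\chi_i}|\theta_i^{\infty T}\sigma_i-f_i|\le\varepsilon\triangleq\bar\epsilon+b^2\bar d/\underline\sigma.$$
In particular, $\varepsilon=0$ when the parameterization and the recorded data are exact.

## VI. Approximation of the Bellman Error and the Value Functions

Agent $i$ works entirely with the truncation to $\mathcal S_i^\kappa$. In this section and the next, $e$, $F$, $G$, $u^0$, and $\Lambda$ refer to that truncation, and the index $i$ is omitted from the weights. For $\kappa\ge h$, the leader state is available within $\kappa$ hops, and the offsets $d_j$ are obtained by adding known relative offsets along paths.

Let $\hat u^0$ and $\hat F$ be obtained from (4) by replacing each follower drift $f_j$ with $\hat\theta_j^T\sigma_j$. In $\hat F$, the constant term and the off-diagonal blocks of the linear term are discarded, since by (5) they vanish for the true system. The matrices $\Lambda$ and $G$ do not involve the drifts, while $u^0$ and $F$ are affine in the drifts with bounded coefficients. Changing the drifts by at most $\delta$ on the sets $\chi_j$ therefore changes $\hat u^0$ by at most $C\delta$, and $\hat F_{[k]}$ by at most $C^{k+1}\delta$. Let $\hat{\mathcal H}(V;\xi,\hat\theta)$ denote $\mathcal H(V)$ with $\hat F$ in place of $F$.

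Fix $K\ge2$. A *weight* is a tuple of real polynomials of the form (7) and of degree at most $K$, identified with its coefficients. Let $\Pi_K$ discard all terms of degree above $K$. By (8), $\Pi_K\hat{\mathcal H}$ maps weights to weights.

Select $\xi^1,\dots,\xi^M\in\Omega$ so that every point of $\Omega$ is within $\Delta$ of one of them. Let $\{\psi_l\}$ be a continuous partition of unity on $\Omega$ such that $\psi_l(\xi)=0$ for $|\xi-\xi^l|>2\Delta$. Given actor weights $\hat W_a^l$, agent $i$ applies the continuous controller
$$\hat u_i\triangleq\big[\hat u^0+\Lambda\,\mu[\hat V_a]\big]_i,\qquad\hat V_a\triangleq\sum_l\psi_l(\xi)\hat W_a^l,\tag{16}$$
evaluated at $\xi=x_0(t)$. The control errors that these inputs produce in the full network are denoted by $\hat\mu$.

## VII. Simulation of Experience Along the Leader Flow

The Bellman error includes the derivative of the value function along the leader flow. To account for that term, each extrapolation point is moved backward along a simulated leader trajectory. For each $l$, fix a successor $l^+$ such that $|\varphi_1(\xi^l)-\xi^{l^+}|\le\Delta$.

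The initial critic weights $W_0^l$ are arbitrary, subject only to $P_j\succ0$. During episode $p=0,1,\dots$, that is, for $p\le\eta_ct\le p+1$, the weights evolve according to
$$\dot{\hat W}{}_c^l=\eta_c\,\Pi_K\hat{\mathcal H}\big(\hat W_c^l;\ \varphi_{p+1-\eta_ct}(\xi^l),\ \hat\theta(t)\big),\tag{17}$$
$$\dot{\hat W}{}_a^l=-\eta_a\big(\hat W_a^l-W_p^l\big).\tag{18}$$
The critic $\hat W_c^l$ starts the episode at $W_p^{l^+}$, and its value at the end of the episode is stored as $W_{p+1}^l$. The update laws are finite-dimensional and run forward in time. By the triangular structure in (8), their solutions exist for all time.

## VIII. Stability Analysis

Distances between polynomial weights are measured by $\max_k\|(\cdot)_{[k]}\|$, and distances between identifier weights by the Frobenius norm.

**Theorem 2.** Provided Assumptions 1–5 hold and $1-1/h<\rho<1$, there are positive constants $r$, $c$, $C$, $\alpha$, and $\kappa_0$, depending only on $b$, $h$, and $\rho$, with the following property. Let $K\ge2$, $\kappa\ge\kappa_0$, $\Delta\le c$, and $\varepsilon\le c$. Consider (15)–(18) with any positive gains $k_\theta,\eta_c,\eta_a$ and any initial weights for which the critic has $P_j\succ0$.

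(a) The weights $\hat\theta$, $W_p^l$, and $\hat W_a^l$ converge exponentially, to limits that are independent of the gains and the initial weights. For all $t\ge0$, $\xi\in\Omega$, and $\|z\|\le r$,
$$\|\hat u-u^*\|+\|\hat\mu-\mu^*\|\le C\big(\rho^\kappa+\Delta^\alpha+2^{-K}\|z\|\big)\|z\|+C\varepsilon+\zeta(t),\tag{19}$$
where $\zeta$ decays exponentially. The term $\rho^\kappa$ is absent if $\mathcal S_i^\kappa=\mathcal S_i$ for all $i$.

(b) The closed-loop trajectory remains in $\|z\|\le r$ and satisfies
$$\|z(t)\|+\|e(t)\|\le C\varepsilon+\zeta_1(t),\tag{20}$$
where $\zeta_1$ decays exponentially, in each of the following cases:

1. $\|z(0)\|\le c$, and the initial weights are within $c$ of their limits.
2. $\|z(0)\|\le c$, and the three gains are multiplied by a sufficiently large common factor.
3. The controller (16) is engaged at a sufficiently late time $t_1$ at which $\|z(t_1)\|\le c$. In this case the conclusion holds for $t\ge t_1$.

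The transients $\zeta$ and $\zeta_1$, and the thresholds in cases 2 and 3, may depend on all the data, including the gains and the initial weights.

*Proof.* Steps 1–3 concern the truncation used by a single agent.

*Step 1: Admissibility of the simulated models.* Set $l_0=l$ and $l_{q+1}=l_q^+$, and define the path
$$\xi^l(\tau)\triangleq\varphi_{\tau-q}(\xi^{l_q}),\qquad q\le\tau<q+1.$$
This path follows the leader flow, except for jumps of size at most $\Delta$ at integer times. Consider the estimated model along it, with any time-varying drift estimates whose errors are at most $\varepsilon_1\le1$.

Let $P_j^*(\xi)$ be the matrices in the quadratic part of $V^*$. Apply the feedback $w=-R_j^{-1}B_j^TP_j^*(\xi^l(\tau))y$ to the estimated linearization. Between jumps, $y^TP_j^*y$ decays at a rate of at least $2\lambda-C\varepsilon_1$. At each jump, (14) shows that it grows by a factor of at most $1+C\Delta^\alpha$. For a sufficiently small constant $\varepsilon_1$ and small $\Delta$, the state $y$ therefore decays exponentially, and the model is $C$-admissible. Fix such an $\varepsilon_1$, and require $(1+b)c\le\varepsilon_1$.

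*Step 2: The limiting weights.* Let $W_\infty^l$ be the value at $\tau=0$ of the regular solution along $\xi^l(\cdot)$ with parameters $\theta^\infty$. By uniqueness, the value of this solution at $\tau=q$ is $W_\infty^{l_q}$.

If $|\xi-\xi^l|\le2\Delta$, then Gronwall's inequality and $b\ge1$ give $|\xi^l(\tau)-\varphi_\tau\xi|\le3\Delta \mathrm e^{b\tau}$. Applying Lemma 3 as in (14), with a smaller $\alpha$ if necessary, yields
$$\|(W_\infty^l-V^*(\cdot,\xi))_{[k]}\|\le(\Delta^\alpha+\varepsilon)C^k.\tag{21}$$

*Step 3: Convergence of the weights.* Substitute $\tau=p-\eta_ct$ in (17), and join consecutive episodes using the reset rule. This shows that $W_p^l=\Pi_KV(0)$, where $V$ solves (6) on $[0,p]$ along $\xi^l(\cdot)$, with parameters $\hat\theta((p-\tau)/\eta_c)$ and terminal value $W_0^{l_p}$.

Choose $p_0$ so that the drift errors are at most $\varepsilon_1$ for $t\ge p_0/\eta_c$. For $p\ge p_0$, the same representation holds on $[0,p-p_0]$, with one of the weights $W_{p_0}^{l'}$ as the terminal value. These finitely many weights are $\beta$-regular for some $\beta$, which may depend on the initialization. Step 1 and Lemmas 2 and 3 give
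$$\|(W_p^l-W_\infty^l)_{[k]}\|\le C_\beta^k\Big(\mathrm e^{-\lambda_\beta(p-p_0)}+\max_j\sup_{0\le\tau\le p-p_0}\mathrm e^{-\lambda_\beta\tau}\big\|\hat\theta_j\big(\tfrac{p-\tau}{\eta_c}\big)-\theta_j^\infty\big\|_F\Big)$$
for $k\le K$. The right side decays exponentially in $p$. By (18), $\hat W_a^l$ also converges exponentially to $\Pi_KW_\infty^l$.

If the initial weights are within $c$ of their limits, then one can take $p_0=0$ and $\beta\le C$, and Lemma 3 applies with $\delta\le Cc$. The actor is a convex combination of its initial value and the stored critic weights. Hence, in this case,
$$\|(\hat W_a^l(t)-W_\infty^l)_{[k]}\|\le c\,C^k,\qquad t\ge0,\quad k\le K,\tag{22}$$
where $C$ does not increase when $c$ is reduced.

*Step 4: The policy error.* By (1), a series starting in degree two with $\|Y_{[k]}\|\le\delta C^k$ satisfies $\|\nabla Y\|\le C\delta\|e\|$ on a fixed small ball. On such a ball, regularity also gives
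$$\|\nabla(W_\infty^l-\Pi_KW_\infty^l)\|\le C2^{-K}\|e\|^2.$$
The map $V\mapsto\mu[V]$ is linear, and the $\psi_l$ form a partition of unity. Thus (21), Step 3, and the bound on $\hat u^0-u^0$ imply
$$|\hat u_i-u_i^{*\kappa}|\le C(\Delta^\alpha+2^{-K}\|z\|)\|z\|+C\varepsilon+\zeta(t).$$
Adding (11) and using $\hat\mu-\mu^*=L(\hat u-u^*)$ gives (19), after multiplying $\zeta$ by a constant. Under (22), $\zeta\le Cc$ for all $t$.

*Step 5: Tracking.* Apply (12) to the full network with $d=G(\hat\mu-\mu^*)$. Choose $\kappa_0\ge h$ large, then $r$ small, and then $c$ small. By (19), as long as $\|z\|\le r$,
$$\tfrac d{dt}\|e\|_t\le-\tfrac\lambda4\|e\|_t+C\big(\varepsilon+\zeta(t)\big).\tag{23}$$
Suppose that $\|z(t_1)\|\le2c$ and that $\zeta\le Cc$ on $[t_1,\infty)$. Then (23) bounds $\|z\|$ by a constant multiple of $c$, which is less than $r$ when $c$ is small. The trajectory therefore remains in the tube, and integration of (23) gives (20).

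In case 1, this argument applies with $t_1=0$. In case 3, it applies because $\zeta\to0$. In case 2, multiplying all the gains by $\gamma$ replaces the weight history at time $t$ by its value at time $\gamma t$. The time after which $\zeta\le c$ is thus divided by $\gamma$, while the bound on $\|\dot z\|$ in the tube is unchanged. For large $\gamma$, $\|z\|\le2c$ up to that time. ∎

Suppose that the $g_i$ are everywhere invertible and that locally Lipschitz bounds $\phi_i(x_i)\ge|f_i(x_i)-f_0(x_0)|$ are known. The input $u_i=-g_i^{-1}(1+2\phi_i/c)z_i$ gives $\frac d{dt}|z_i|\le-|z_i|$ whenever $|z_i|\ge c/2$. Using it until $t_1$ makes case 3 applicable from every initial state.

The residual policy error in (19) is removed by refining the critic during operation.

**Corollary 1 (exact convergence).** Under the hypotheses of Theorem 2, let $\varepsilon=0$ and $\mathcal S_i^\kappa=\mathcal S_i$ for all $i$. Run the critic in stages $q=2,3,\dots$, where stage $q$ uses $K=q$ and $\Delta=c/q$, starts from the weights $(e_j^Te_j)_j$, and lasts $q$ episodes. Replace (18) by $\partial_t\hat V_a=-\eta_a(\hat V_a-\hat V_c)$, where $\hat V_c$ is the output $\sum_l\psi_lW^l_q$ of the last completed stage. Initially, set $\hat V_a=\hat V_c=(e_j^Te_j)_j$. Then
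$$\lim_{t\to\infty}\ \sup_{\|z\|\le r,\ \xi\in\Omega}\big(\|\hat u-u^*\|+\|\hat\mu-\mu^*\|\big)=0,$$
and $z(t)\to0$ exponentially in cases 2 and 3 of Theorem 2.

*Proof.* The largest drift error $\varepsilon_q$ during stage $q$ tends to zero. For large $q$, Step 1 and Lemma 2 apply with constants independent of $q$. Compare the stage solution with $V^*$ on $[0,q]$. Lemma 3 gives the bound $(\Delta^\alpha+\varepsilon_q+\mathrm e^{-\lambda q})C^k$ in each degree $k\le q$. As in Step 4, the omitted degrees contribute at most $C2^{-q}\|z\|^2$ to the policy error. After filtering,
$$\|\hat u-u^*\|\le o(1)\|z\|+C\max_j\|\hat\theta_j(t)-\theta_j\|_F$$
uniformly on the tube as $t\to\infty$. The first term is eventually absorbed as in (23), and the second decays exponentially. Step 5 then applies. ∎

**Corollary 2 (large domains).** Suppose that Assumptions 1 and 5 hold with $\bar d=0$, the $g_i$ are constant and invertible, $f_i=\theta_i^T\sigma_i$ with entire $\sigma_i$, the $Q_i$ are positive definite quadratic forms, and $R_i=\gamma^2\bar R_i$ with $\bar R_i\succ0$. Given any $r^*>0$, for all sufficiently small $\gamma>0$ the preceding results apply in rescaled coordinates, and both the tube and the set of permitted initial errors contain $\{\|z\|\le r^*\}$.

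*Proof.* Set $x=Sx'$, $t=\gamma t'$, and $u=(S/\gamma)u'$. Up to a positive factor, the new costs have the data $Q_i$ and $\bar R_i$, and the $g_i$ are unchanged. The drifts and bases become $(\gamma/S)f_i(S\,\cdot)$ and $(\gamma/S)\sigma_i(S\,\cdot)$. For any $S$ and all sufficiently small $\gamma$, the assumptions therefore hold with $\varepsilon=0$ and with $b$ independent of $S$ and $\gamma$. In the original coordinates, all the radii are multiplied by $S$, which is arbitrary. ∎

**Corollary 3 (finite smoothness).** Fix $K\ge2$, and replace the holomorphic bounds in Assumption 2 and Section V by $C^{K+1}$ bounds on the corresponding real neighborhoods. Then Theorem 2 holds with three changes. The constants may depend on $K$, the term $2^{-K}\|z\|^2$ in (19) becomes $\|z\|^K$, and $\mu^*$ is a profile from which no agent can gain more than $C\|e(0)\|^{K+1}$ by deviating when $\|e(0)\|\le c$.

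*Proof.* Replace $\bar f_i$, $\bar g_i$, $\bar g_i^+$, $Q_i$, and the drift estimates by their Taylor polynomials of degree $K$ in the error variables. These polynomials are Lipschitz in $\xi$. They satisfy Assumption 3 to first order, which is all that the proof of Lemma 1 requires. Theorem 1 and Steps 1–4 therefore apply to the polynomial data, and $\mu^*$ is taken to be the resulting profile.

The update laws use only Taylor coefficients of degree at most $K$, so they are unchanged. For real $e$, the coefficients in (4) and the $Q_i$ change by $O(\|e\|^{K+1})$. This gives the modified bound (19), and (12) and Step 5 remain valid.

Finally, (13) acquires an error $O(\|e\|^{K+1}(1+|\mu_i|))$. For any trajectory with $J_i\le C\|e(0)\|^2$, the differential inequality in the proof of Theorem 1(a) and the cost bound show that $\sup\|e\|$ and the $L^2$ norms of $\|e\|$ and $\mu_i$ are at most $C\|e(0)\|$. The error thus integrates to $O(\|e(0)\|^{K+1})$, both under $\mu^*$ and under any profitable deviation. ∎

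## IX. Examples

The five-agent system simulated in [1] has $f_i=\theta_{i1}x+\theta_{i2}x^2$, $g_i=\cos(2x)+2$, and $f_0=-0.1x$. With $\Omega=[0,1]$, normalized weights, and any positive definite quadratic costs, it satisfies Assumptions 1–4. Theorem 1 therefore shows that its equilibrium exists near the formation. Given exact samples at two distinct nonzero states per agent, Assumption 5 holds with $\varepsilon=0$, and the scheme of Corollary 1 learns that equilibrium.

A second example shows that the threshold $1-1/h$ cannot be lowered.

**Proposition 1.** For every $h>1$ and $\kappa\ge0$, there is a network with $\|H^{-1}\|\le h$ that satisfies Assumptions 1–4 with an absolute constant $b$ and has the following property. For some agent $i$, every function of $x_0$ and the states in $\mathcal S_i^\kappa$ differs from $u_i^*$ by at least $(1-1/h)^{\kappa+1}\|z\|$ at arbitrarily small nonzero $z$.

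*Proof.* Let $a=1-1/h$ and $N=\kappa+2$. Take $\dot x_i=u_i\in\mathbb R$, $x_0=0$, and $d_i=0$. Set $a_{10}=1$, and for $i\ge2$ set $a_{i,i-1}=a$ and $a_{i0}=1-a$. Then $\|H^{-1}\|\le h$. Let $R_i=1$ and $Q_i=k_i^2e_i^2$, with $k_1=1$ and $k_i=2$ for $i\ge2$.

Here $\dot e=\mu=Hu$, so $V_i^*=k_ie_i^2$ and $\mu_i^*=-k_ie_i$. At $z=(z_1,0,\dots,0)$, it follows that $u_2^*=az_1$ and $u_N^*=a^{\kappa+1}z_1$. Since $1\notin\mathcal S_N^\kappa$, a $\kappa$-hop law for agent $N$ takes the same value at $z$ and at $-z$. At one of these points, its error is at least $a^{\kappa+1}|z_1|$. ∎

## X. Concluding Remarks

Relative control errors decouple the formation tracking game to first order. For analytic, matched, and stabilizable agents, this structure yields a local feedback-Nash equilibrium and a learning scheme whose weights converge without gain inequalities or a rank condition on the critic. With exact identification and data from all extended neighbors, the policies converge to the equilibrium itself. With $\kappa$-hop data, the additional error decays at a rate arbitrarily close to the optimal one.

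If the in-degrees and $h$ are bounded, the computation per agent for a prescribed accuracy is independent of $N$, although it grows rapidly with $\kappa$, $K$, and $1/\Delta$. Equilibria far from the formation, beyond the class in Corollary 2, and exact equilibria for nonanalytic data are not addressed.

## References

[1] R. Kamalapurkar, J. R. Klotz, P. Walters, and W. E. Dixon, "Model-based reinforcement learning in differential graphical games," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, 2018. arXiv:1702.08584.

[2] K. G. Vamvoudakis, F. L. Lewis, and G. R. Hudas, "Multi-agent differential graphical games: Online adaptive learning solution for synchronization with optimality," *Automatica*, vol. 48, 2012.

[3] V. G. Lopez, F. L. Lewis, Y. Wan, M. Liu, G. Hewer, and K. Estabridis, "Stability and robustness analysis of minmax solutions for differential graphical games," *Automatica*, vol. 121, 2020.

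[4] M. Liu, Y. Wan, V. G. Lopez, F. L. Lewis, G. Hewer, and K. Estabridis, "Differential graphical game with distributed global Nash solution," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[5] P. Wang, N. Li, J. Fan, T. Shen, and Z. Q. Xu, "Certified Nash equilibrium learning for nonzero-sum jump-diffusion games: Policy iteration and off-policy Q-learning," arXiv:2611.21272, 2026.

[6] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[7] M. Cirant and D. F. Redaelli, "Some remarks on linear-quadratic closed-loop games with many players," arXiv:2401.06534, 2024.

[8] M. Cirant and D. F. Redaelli, "On the unimportance of distant players in sparse stochastic differential network games," arXiv:2604.27157, 2026.

[9] E. Neuman and S. Tuschmann, "Stochastic games on large sparse graphs," arXiv:2602.15557, 2026.

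[10] T. D. Vu and M. Doan, "Inverse-optimal fixed-time integral reinforcement learning for unknown nonlinear leader-follower multi-agent systems," arXiv:2611.14927, 2026.

[11] A. Bressan, "Noncooperative differential games," *Milan J. Math.*, vol. 79, 2011.

[12] E. G. Al'brekht, "On the optimal stabilization of nonlinear systems," *J. Appl. Math. Mech.*, vol. 25, 1961.

[13] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.

[14] G. P. Papavassilopoulos and J. B. Cruz, Jr., "On the uniqueness of Nash strategies for a class of analytic differential games," *J. Optim. Theory Appl.*, vol. 27, 1979.

[15] G. Chowdhary and E. N. Johnson, "Theory and flight-test validation of a concurrent-learning adaptive controller," *J. Guid. Control Dyn.*, vol. 34, 2011.

[16] T. Bian and Z.-P. Jiang, "Reinforcement learning and adaptive optimal control for continuous-time nonlinear systems: A value iteration approach," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, 2022.

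[17] D. Gamarnik, "Correlation decay and the absence of zeros property of partition functions," arXiv:2011.04915, 2020.

[18] G. Regts, "Absence of zeros implies strong spatial mixing," arXiv:2111.04809, 2021.
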